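# A 45° Law for Zero-Shot Conditional Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot samplers such as DDNM condition a diffusion model by correcting the observed coordinates and leaving the hidden ones to the unconditional score. Existing guarantees bound their bias by the accumulated score mismatch, which diverges on manifold data as the final noise level $\delta$ tends to zero. We ask when this mismatch actually damages the output, and find a sharp threshold. If the hidden part of the data is an $L$-Lipschitz function of the observed part with $L<1$, then the expected KL bias of DDNM is $O(L^2k/(1-L)^4)$, where $k$ is an intrinsic dimension. This holds for every such prior with finite second moment, uniformly in $\delta$ and in the ambient dimension. No uniform bound holds at $L=1$. For every $L>1$, there are priors with a single hidden pixel on which every correction of the observed coordinates returns an almost fair coin flip. Under Gaussian measurements, the threshold for DDNM falls at half the dimension $d$: with $p$ measurements, it identifies one of $N=o(d)$ equally likely signals with probability $N^{-(1-2p/d)_++o(1)}$.

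## 1 Introduction

An unconditional diffusion model can be reused for inpainting, super-resolution and other linear inverse problems. A widely used method splits the signal as $x=(u,v)$, where $u$ is measured and $v$ is hidden. It drives $v$ with the pretrained score and applies a rectification to $u$.

Liang, Ju, Liang and Shroff [1] formalized this class of samplers, which includes CCDF [2] and DDNM [3]. They bounded its asymptotic bias by the accumulated score mismatch, and defined BO-DDNM as the member that minimizes this bound. For noiseless measurements, BO-DDNM coincides with DDNM.

An accumulated bound counts every error made along the trajectory, including those that the sampler later repairs. For data of bounded support, the bound in [1] is of order $d\delta^{-2}$. The accumulated mismatch itself diverges as $\delta\to0$, even for Gaussian data on a line. This leaves a basic question open:

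> *On which data does BO-DDNM repair its own mismatch, and can a different rectification do so on a larger family?*

We show that the answer depends on the angle between the chords of the data set and the observed subspace. Below 45°, BO-DDNM repairs its mismatch for every prior. Above 45°, no sampler of the class does.

### 1.1 Our Contributions

The main technical difficulty is that the denoiser outputs an average of data points, and averages need not obey the angle condition. We overcome this by using the joint convexity of the log-partition function in the state and the signal-to-noise ratio.

**A Uniform Bias Bound below 45°:** For priors on an $L$-Lipschitz graph with $L<1$, we bound the bias of discrete-time BO-DDNM independently of $\delta$ and $d$ (Theorem 1). Both the condition $L<1$ and the linear dependence on intrinsic dimension are necessary (Proposition 1). The bound extends to Gaussian mixtures (Corollary 1). For arbitrary compact supports, we also locate the limit points of the sampler (Theorem 2).

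**A Barrier for All Rectifications above 45°:** For each $L>1$, we construct priors on which every sampler of the class essentially ignores the measurement (Theorem 3). We also prove an $\Omega(d)$ lower bound on the bias of the whole class for bounded data (Proposition 2).

**An Exact Law for Random Measurements:** We determine the recovery probability of BO-DDNM from the angles alone (Theorem 4). This gives a phase transition at $p=d/2$ (Corollary 2).

### 1.2 Related Work

**Bias of Zero-Shot Samplers:** The closest works are [1] and [4]. The latter bounds the path-space error by a conditional mutual information between the observed and hidden parts. Both pass through the accumulated mismatch, which Proposition 1 shows can diverge while the output bias stays bounded. Failures of posterior samplers on finitely supported priors are studied in [5].

**Recovery Guarantees:** Iterated exact projections converge under bi-Lipschitz conditions [6, 7]. For unit step size and orthonormal measurements, the condition in [7] is the 45° condition. The sufficiency of this angle for hard projections is therefore known. Our results concern a stochastic sampler, arbitrary prior weights and the law of the output.

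Leong and Traonmilin [8] analyze a deterministic iteration with diffusion denoisers, with applications to convex sets and low-rank Gaussian mixtures. At unit step size, their condition for general sets amounts to an angle below 30°. Other algorithms have guarantees for subspaces [9] and sparse priors [10].

**Lower Bounds:** Posterior sampling is hard under cryptographic assumptions [11]. Our barrier concerns only the class in [1], but it is unconditional and applies to posteriors that are trivial to compute.

**Tools:** We use stochastic localization coordinates [12], the I-MMSE identity [13], local Gaussian complexity as in [14], and coupling by change of measure [15]. The construction in Theorem 3 draws on the smoothing of lattice Gaussians [16].

## 2 Problem Setup

### 2.1 DDPMs in Localization Coordinates

Let $X\sim Q_0$ on $\mathbb R^d$, and let $S$ be the support of $Q_0$. For $s>0$, define

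$$\mu_{s,z}(dx)\propto e^{\langle z,x\rangle-s|x|^2/2}\,Q_0(dx),\qquad m_s(z)=\int x\,\mu_{s,z}(dx).$$

If $W$ is an independent Brownian motion, then $m_s(z)=\mathbb E[X\mid sX+W_s=z]$ is the exact denoiser. In DDPM notation, $s=\bar\alpha_t/(1-\bar\alpha_t)$ and $z=\sqrt{\bar\alpha_t}\,x_t/(1-\bar\alpha_t)$.

### 2.2 Zero-Shot Conditional Samplers

We observe $HX$ without noise, where $H\in\mathbb R^{p\times d}$ has rank $p$. Write $x=(x^U,x^V)$ for the components of $x$ in the row space and the kernel of $H$. We identify the measurement with $y=X^U$.

**BO-DDNM:** Let $s_i=s_0(1+\eta)^i$ for $0\le i\le T$, with $s_T=1/\delta$. Starting from $z_0=W_{s_0}$, the sampler iterates

$$z_{i+1}=z_i+(s_{i+1}-s_i)\,\hat b_{s_i}(z_i)+W_{s_{i+1}}-W_{s_i}.\tag{1}$$

Here $\hat b_s$ is an estimate of $b_s(z)=(y,\,m_s^V(z))$. This is the DDNM update with the posterior variance of [17]. The variance used in [1] differs from it by a factor that tends to one with the step size.

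With exact scores, the limit of infinitely many steps is

$$dz_s=(y,\,m_s^V(z_s))\,ds+dW_s,\qquad z_0=0.\tag{2}$$

The asymptotic bias is the bias of (2).

**Rectified Samplers:** Changing the rectification $f_{t,y}$ of [1] changes only the evolution of $z^U$. We call a *rectified sampler* any process satisfying

$$dz_s^V=m_s^V(z^U_s,z^V_s)\,ds+dW_s^V,\qquad z_0^V=0,\tag{3}$$

where $z^U$ is an arbitrary progressively measurable process. In particular, $z^U$ may depend on $y$, on $Q_0$ and on the entire past.

**Performance Metrics:** Let $\widehat P_{\delta|y}$ be the law of the output $z_s/s$ at $s=1/\delta$. Let $Q_{\delta|y}$ be the posterior convolved with $\mathcal N(0,\delta I_d)$. Following [1], we measure $\mathrm{KL}(Q_{\delta|y}\|\widehat P_{\delta|y})$. We also use the Wasserstein distance $\mathrm W_2$.

## 3 BO-DDNM below 45°

### 3.1 Technical Assumptions

**Assumption 1 (Slope).** We have $\mathbb E|X|^2<\infty$, and $|v-v'|\le L|u-u'|$ for all $(u,v),(u',v')\in S$.

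Equivalently, every chord of $S$ makes an angle at most $\arctan L$ with the observed subspace. No density, smoothness or lower bound on the mass of balls is required.

**Assumption 2 (Intrinsic Dimension).** There is $k\ge1$ such that, for all $x_*\in S$, $t>0$ and $\xi\sim\mathcal N(0,I_d)$,

$$\mathbb E\sup_{x\in S}\Big[t\langle\xi,x-x_*\rangle-\tfrac{t^2}{2}|x-x_*|^2\Big]\le\frac k2 .$$

One may take $k$ to be the dimension of the affine hull of $S$, or $2\log|S|$ for finite $S$. If $w$ is the Gaussian width of the unit chords of $S$, one may take $k=w^2+1$. Under Assumption 1 with $L\le1$, the choice $k=2p$ is always valid, by Sudakov–Fernique comparison of $\langle\xi,x\rangle$ with $\sqrt2\langle\xi^U,x^U\rangle$.

**Assumption 3 (Estimation Error).** We have $|\hat b_{s_i}(z)-b_{s_i}(z)|^2\le\varepsilon^2/s_i$ for all $i$ and $z$.

This says that the noise predictor has error at most $\varepsilon$. It is a uniform condition, whereas [1] assumes mean-square accuracy. It plays no role in the asymptotic bias.

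### 3.2 Convergence Bound

**Theorem 1 (Uniform Bias Bound).** *Suppose that Assumptions 1–3 hold with $L<1$, that $\eta\le(1-L)/8$, and that $s_T\ge2s_0$. Put $\mathcal E=\varepsilon^2+s_0\mathbb E|X|^2$. Then the sampler (1) satisfies*

$$\mathbb E_y\,\mathrm{KL}(Q_{\delta|y}\|\widehat P_{\delta|y})+\frac1\delta\,\mathbb E_y\,\mathrm W_2(Q_{\delta|y},\widehat P_{\delta|y})^2\le C\,\frac{L^2k+\mathcal E}{(1-L)^4},$$

*where $C$ is a universal constant.*

The number of steps needed is $O\big((1-L)^{-1}\log\frac1{s_0\delta}\big)$. Since the posterior is a point mass, the Wasserstein bound gives exact recovery as $\delta\to0$, at the rate $\sqrt\delta$. Unlike the bounds in [1], ours is averaged over $y$.

The next result shows that the threshold and the dependence on $k$ cannot be improved.

**Proposition 1 (Gaussian Lines).** *Let $Q_0$ consist of $k$ independent copies of $\zeta(\cos\theta,\sin\theta)$, where $\zeta\sim\mathcal N(0,1)$, $0<\theta<90^\circ$, and the first coordinate is observed. For (2) and every $y$,*

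$$\mathrm{KL}(Q_{\delta|y}\|\widehat P_{\delta|y})\ge\frac k2\Big(\log R_\delta+\frac1{R_\delta}-1\Big),\qquad R_\delta\sim\begin{cases}1/\cos2\theta,&\theta<45^\circ,\\ \log(1/\delta),&\theta=45^\circ,\\ \delta^{\cos2\theta}/|\cos2\theta|,&\theta>45^\circ,\end{cases}$$

*as $\delta\to0$. At every angle, the expected accumulated mismatch equals $k\sin^2\theta\,\log(1+1/\delta)$.*

Thus the accumulated mismatch does not detect the transition, and Theorem 1 cannot be obtained by estimating it more carefully.

### 3.3 Nondegenerate Posteriors

Theorem 1 transfers to Gaussian mixtures, whose posteriors have densities on the hidden subspace.

**Corollary 1 (Gaussian Mixtures).** *Let $Q_0=Q'*\mathcal N(0,\delta_0I_d)$, where $Q'$ has compact support and satisfies Assumptions 1 and 2 with $L<1$. Then (2), run without early stopping, satisfies*

$$\mathbb E_y\,\mathrm{KL}(Q_{0|y}\|\widehat P_{0|y})\le \frac{CL^2k}{(1-L)^4}.$$

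The bound does not depend on $d$, on $\delta_0$ or on the size of the means.

For general supports, the same angle decides whether the output is a valid completion. Write $S_y=\{v:(y,v)\in S\}$.

**Theorem 2 (Limit Points).** *Let $S$ be compact, fix $y$, and let $\bar v_s=z_s^V/s$ in (2). Almost surely, for every limit point $v$ of $\bar v_s$, some point of $S$ nearest to $(y,v)$ has hidden part exactly $v$.*

*Consequently, suppose that $S_y\neq\emptyset$ and*

$$\operatorname{dist}(v,S_y)<|u-y|\quad\text{for all }(u,v)\in S\text{ with }u\ne y.\tag{4}$$

*Then $\operatorname{dist}(\bar v_s,S_y)\to0$ almost surely.*

In words, BO-DDNM always joins $y$ to the hidden part of a data point. Condition (4) forces that point to agree with $y$. It holds whenever $u\mapsto S_u$ is $L$-Lipschitz in Hausdorff distance with $L<1$.

## 4 Zero-Shot Samplers beyond 45°

### 4.1 A Barrier for All Rectifications

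One might hope that a better rectification tolerates steeper data. In the worst case, none does.

**Theorem 3 (All Rectifications Fail).** *Fix $L>1$. Let $U_1,\dots,U_p$ be independent integers with $\mathbb P(U_i=j)\propto e^{-j^2/2}$, and let the single hidden coordinate be*

$$V=\tfrac L2(-1)^{U_1+\dots+U_p}.$$

*This prior satisfies Assumption 1 with constant $L$. There is $c_L>0$ such that, for all sufficiently large $p$, every $y$ and every rectified sampler,*

$$\mathbb P\big(z_s^V/s\to\tfrac L2\big)\ge\tfrac12-p^{-c_L}\qquad\text{and}\qquad\mathbb P\big(z_s^V/s\to-\tfrac L2\big)\ge\tfrac12-p^{-c_L}.$$

Theorems 1 and 3 give an all-or-nothing transition. For $L<1$, the limiting error of BO-DDNM is zero on every prior. For $L>1$, there are priors on which the best sampler of the class is almost as inaccurate as one that discards $y$. In this sense BO-DDNM attains the largest possible angle.

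Failure also occurs with bounded support, already in dimension two.

**Proposition 2 (Bounded Support).** *Fix $L>1$. Let $Q_0$ give mass $\frac12$ to $(0,0)$ and mass $\frac14$ to each of $(\pm1,L)$. Given $y=0$, every rectified sampler converges to the wrong hidden value $L$ with probability at least*

$$q_L=\mathbb P\big(\mathrm{Beta}(1+L^{-2},\,1-L^{-2})\le\tfrac12\big)>0.$$

*For the product of $d/2$ copies of this prior, every rectified sampler satisfies*

$$\liminf_{\delta\to0}\,\mathbb E_y\,\mathrm{KL}(Q_{\delta|y}\|\widehat P_{\delta|y})\ge\frac d4\log\frac1{1-q_L}.$$

Hence the linear dependence on $d$ in [1, Theorem 4] is unavoidable for the entire class.

### 4.2 BO-DDNM under Random Measurements

**Theorem 4 (Recovery Probability).** *Let $S$ be finite. Suppose that $\beta_-\le|e^U|^2\le\beta_+$ for all unit vectors $e$ in the span of $S-S$. If $x_*$ has prior mass $\pi$ and $y=x_*^U$, then (2) satisfies*

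$$\pi^{(1-2\beta_-)_+}\le\mathbb P(z_s/s\to x_*)\le\pi^{(1-2\beta_+)_+}.$$

For a prior on two images, the probability is exactly $\pi^{(1-2\beta)_+}$, where $\beta$ is the observed fraction of their squared difference. Random measurements make this formula asymptotically valid for every geometry.

**Corollary 2 (Half of the Dimension).** *Let $H$ have independent standard Gaussian entries, and let $d\to\infty$ with $p/d\to\beta\in(0,1)$. The following hold with probability tending to one over $H$.*

*(a) If $\beta>\frac12$ and the unit chords of $S$ have Gaussian width $w=o(\sqrt d)$, then Theorem 1 applies with $L^2=(1-\beta)/\beta+o(1)$ and $k=w^2+1$.*

*(b) If $Q_0$ is uniform on $N=o(d)$ points, then (2) recovers each point with probability $N^{-(1-2\beta)_++o(1)}$.*

In (b), a single measurement already determines the signal. This corollary concerns BO-DDNM only, since larger correction steps can help under random measurements [8].

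## 5 Proof Sketch of Theorem 1

We place the true signal at the origin and study the log-partition function $\Psi_s(z)$ of $\mu_{s,z}$. The full proof is in Appendix B.

**Step 1: Identifying the obstacle.** Along (2), the drift of $\Psi$ is $\frac12(|m^V|^2-|m^U|^2)$. This would be negative if $m$ were a data point. However, $m$ is an average, and its observed part can cancel.

**Step 2: Replacing Itô's formula by convexity.** The function $\Psi$ is jointly convex in $(s,z)$. Its derivative in $s$ is a second moment, in which nothing cancels. Over a window of relative length about $1-L$, the tangent inequality shows that $\Psi$ decreases in proportion to this second moment, up to a noise term controlled by $k$.

**Step 3: Discounting earlier scales.** We subtract the value of $\Psi$ along the exact posterior process, whose mean is minus a mutual information. We then sum the window inequalities with weights that grow as a small power of $s$. This prevents errors from accumulating across scales.

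**Step 4: Passing to KL divergence.** We cancel the remaining displacement during the last doubling of $s$, and pay for the mismatch only on that interval.

## 6 Conclusion

We have shown that BO-DDNM repairs its score mismatch on all data of slope below one, and that no rectification of the observed coordinates does so on all data of any larger slope. Three questions remain open: the optimal dependence on $1-L$ in Theorem 1, the case of equality in (4) for general priors, and the extension to mean-square score errors.

# Appendix

## A Notations and Basic Identities

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Define

$$\Psi_s(z)=\log\int e^{\langle z,x\rangle-s|x|^2/2}\,Q_0(dx),\qquad \varrho_s(z)=\int|x|^2\,\mu_{s,z}(dx).$$

The samplers (1) and (2) commute with the translation $x\mapsto x-x_*$, $z\mapsto z-sx_*$, apart from the resulting shift of the initial point in (1). After such a translation, $\Psi$, $m$ and $\varrho$ refer to the translated prior.

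The function $\Psi$ is jointly convex in $(s,z)$, with gradient $(-\varrho/2,\,m)$. Hence

$$\Psi_s(z)-\Psi_{s'}(z')\le\langle m_s(z),z-z'\rangle-\tfrac{s-s'}2\varrho_s(z).\tag{5}$$

Since $\mathrm{KL}(\mu_{s,z}\|Q_0)\ge0$, we also have

$$\Psi_s(z)\le\langle m_s(z),z\rangle-\tfrac s2\varrho_s(z).\tag{6}$$

Finally, $\Delta\Psi=\varrho-|m|^2$. When $y=0$, Itô's formula along (2) therefore gives

$$d\Psi_s(z_s)=\tfrac12\big(|m^V|^2-|m^U|^2\big)ds+\langle m,dW_s\rangle.\tag{7}$$

## B Proof of Theorem 1

Translate by the true signal $X$. All expectations are over both $X$ and $W$. Put

$$\sigma^2=\frac{L^2}{1+L^2},\qquad\gamma=1-2\sigma^2\ge1-L,\qquad K=k+\mathcal E .$$

By Assumption 1, $|x^V|^2\le\sigma^2|x|^2$ on $S-X$. Jensen's inequality then gives

$$|m_s^V(z)|^2\le\sigma^2\varrho_s(z).\tag{8}$$

Combining (6) with Jensen's lower bound on $\Psi$ gives $\varrho_s(z)\lesssim|z|^2/s^2+\int|x-X|^2Q_0(dx)$. This ensures that the expectations below are finite.

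### B.1 Auxiliary lemmas

**Lemma 1.** *Let $G\sim\mathcal N(0,hI_d)$ be independent of $X$. Let $m$ and $\varrho$ be the mean and second moment of any random probability measure on $S-X$, which may depend on $G$. Then, for every $\lambda>0$,*

$$\mathbb E\langle m,G\rangle\le\frac{\lambda h}2\,\mathbb E\varrho+\frac k{2\lambda}.$$

*Proof.* We have

$$\lambda\langle m,G\rangle-\frac{\lambda^2h}2\varrho\le\sup_{x\in S-X}\Big[\lambda\langle x,G\rangle-\frac{\lambda^2h}2|x|^2\Big].$$

Apply Assumption 2 with $t=\lambda\sqrt h$. ∎

**Lemma 2.** *Let $I(s)=-\mathbb E\Psi_s(W_s)$. Then $\mathbb E|m_s(W_s)|^2\le2k/s$, and $I(s)-I(s')\le k\log(s/s')$ for $0<s'<s$.*

*Proof.* By definition, $I(s)$ is the mutual information between $X$ and $sX+W_s$. The minimum mean-square error of this channel is

$$M=\mathbb E|m_s(W_s)|^2=\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_{s,W_s}).$$

Thus $\mathbb E\varrho_s(W_s)=2M$. Gaussian integration by parts and Lemma 1 with $\lambda=\frac12$ give

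$$sM=\mathbb E\langle m_s(W_s),W_s\rangle\le sM/2+k.$$

This proves the first claim. The second follows from the identity $I'(s)=M/2$ of [13]. ∎

**Lemma 3.** *For any square-integrable random vector $a$, define*

$$A=\mathbb E|a|^2/s,\qquad f=s\,\mathbb E\varrho_s(W_s+a),\qquad g=\mathbb E\Psi_s(W_s+a)+I(s).$$

*Then $-\sqrt{2kA}\le g\le\sqrt{fA}$ and $f\lesssim A+k$.*

*Proof.* Convexity gives

$$\mathbb E\langle m_s(W_s),a\rangle\le g\le\mathbb E\langle m_s(W_s+a),a\rangle.$$

The first claim follows from Cauchy–Schwarz and Lemma 2.

Next apply (5) at $(s,W_s+a)$ and $(s/2,W_{s/2})$. Lemma 1 with $\lambda=\frac12$ yields

$$g-I(s)+I(s/2)\le\sqrt{fA}+\tfrac f8+k-\tfrac f4 .$$

Hence $f/8\le\sqrt{fA}+\sqrt{2kA}+2k$, which proves the second claim. ∎

### B.2 Bounding the displacement

Write $z_i=W_{s_i}+a_i$. Let $m_i$ and $\varrho_i$ be evaluated at $(s_i,z_i)$, and let $A_i,f_i,g_i$ be the corresponding quantities of Lemma 3. Then $a_0=-s_0X$, so $A_0\le\mathcal E$. Moreover,

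$$a_{i+1}=a_i+\eta s_i(m_i^V+e_i),\qquad s_i|e_i|^2\le\mathcal E .$$

By Minkowski's inequality and (8),

$$\sqrt{s_iA_i}\le\sqrt{s_0\mathcal E}+\eta\sum_{l<i}\sqrt{s_l}\,\big(\sigma\sqrt{f_l}+\sqrt{\mathcal E}\big).$$

Since $\eta\sum_{l<i}\sqrt{s_l/s_i}\le3$, Cauchy–Schwarz gives

$$A_i\lesssim\mathcal E+\sigma^2\eta\sum_{l<i}\sqrt{s_l/s_i}\;f_l.\tag{9}$$

Inserting $f_l\lesssim A_l+k$ and applying the discrete Grönwall inequality, we obtain

$$A_i+f_i+|g_i|\lesssim K\qquad\text{whenever } i\eta\le1.\tag{10}$$

### B.3 The window inequality

Since $\eta\le\gamma/8$, we can choose an integer $J$ with $\vartheta:=J\eta\in[\gamma/8,\gamma/4]$. For $i\ge J$, put $j=i-J$ and apply (5) at $(s_i,z_i)$ and $(s_j,z_j)$. Here

$$z_i-z_j=\sum_{l=j}^{i-1}\eta s_l(m_l^V+e_l)+W_{s_i}-W_{s_j}.$$

We bound the three kinds of terms using (8), Young's inequality, and Lemma 1 with $\lambda=\gamma/4$:

$$\langle m_i,m_l^V\rangle\le\frac{1-\gamma}4(\varrho_i+\varrho_l),\qquad\langle m_i,e_l\rangle\le\frac\gamma8\varrho_i+\frac{2\mathcal E}{\gamma s_l},$$

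$$\mathbb E\langle m_i,W_{s_i}-W_{s_j}\rangle\le\frac\gamma8(s_i-s_j)\,\mathbb E\varrho_i+\frac{2k}\gamma .$$

The total coefficient of $(s_i-s_j)\mathbb E\varrho_i$ is $\frac{1-\gamma}4+\frac\gamma4-\frac12=-\frac14$.

Also $1-s_j/s_i\ge\vartheta/(1+\vartheta)\ge\vartheta(1-\vartheta)$, and $I(s_i)-I(s_j)\le k\vartheta$ by Lemma 2. Therefore

$$g_i-g_{i-J}\le-\frac{\vartheta(1-\vartheta)}4f_i+\frac{1-\gamma}4\,\eta\sum_{l=i-J}^{i-1}f_l+\frac{3K}\gamma.\tag{11}$$

### B.4 Weighted summation

Fix $n\le T$ with $n\eta>1$, so that $n\ge2J$. For $\alpha\in(0,\frac14]$ to be chosen, set

$$\omega_i=(s_i/s_n)^\alpha,\qquad F=\eta\sum_{i=0}^n\omega_if_i .$$

We have $\eta\sum_{i\le n}\omega_i\lesssim1/\alpha$ and $\omega_i\le\omega_{i+J}\le(1+2\alpha\vartheta)\omega_i$.

For $l<i$, we also have $\omega_i\sqrt{s_l/s_i}\le\omega_l(s_l/s_i)^{1/4}$. Thus (9) implies

$$\max_{i\le n}\omega_iA_i\lesssim\mathcal E+\sigma^2F,\qquad\eta\sum_{i\le n}\omega_iA_i\lesssim F+K/\alpha.\tag{12}$$

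Multiply (11) by $\eta\omega_i$ and sum over $J\le i\le n$. Using (10) for the indices below $J$, the right side is at most

$$-\frac\vartheta4\big[(1-\vartheta)-(1-\gamma)(1+\vartheta)\big]F+\frac{CK}{\alpha\gamma}\le-\frac{\gamma\vartheta}8F+\frac{CK}{\alpha\gamma}.$$

The left side equals

$$\eta\sum_{n-J<i\le n}\omega_ig_i\;-\;\eta\sum_{i=J}^{n-J}(\omega_{i+J}-\omega_i)g_i\;-\;\eta\sum_{i<J}\omega_{i+J}g_i .$$

We bound the first sum using $g_i\ge-\sqrt{2kA_i}$, the second using $g_i\le f_i+A_i$, and the third using (10). By (12), the left side is at least

$$-C\vartheta\big(\sqrt{KF}+\alpha F+K\big).$$

Dividing by $\vartheta\ge\gamma/8$, we obtain a universal constant $C_1\ge1$ such that

$$\gamma F\le C_1\Big(\alpha F+\sqrt{KF}+\frac K{\alpha\gamma^2}\Big).$$

The choice $\alpha=\gamma/(4C_1)$ gives $F\lesssim K/\gamma^4$. By (12),

$$A_n\lesssim\mathcal E+\frac{\sigma^2K}{\gamma^4}\lesssim\frac{L^2k+\mathcal E}{(1-L)^4}.\tag{13}$$

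For $n\eta\le1$, the same bound follows from (9) and (10).

### B.5 Passing to the two metrics

Since $y$ determines $X$, the vector $X+\delta W_{s_T}$ has conditional law $Q_{\delta|y}$. The output differs from it by $\delta a_T$, and $\mathbb E|\delta a_T|^2=\delta A_T$. Together with (13), this proves the Wasserstein bound.

Now let $n$ be the largest index with $s_n\le s_T/2$, so that $s_n\ge s_T/4$. Define a second chain by $z_i'=z_i$ for $i\le n$, and

$$z_i'=W_{s_i}+\frac{s_T-s_i}{s_T-s_n}\,a_n\qquad(n\le i\le T).$$

It ends at $z'_T=W_{s_T}$. Given $y$, the vector $a_n$ is determined by the path up to time $n$. After time $n$, both chains have Gaussian transitions with the same covariance. The chain rule and data processing give

$$\mathbb E_y\mathrm{KL}(Q_{\delta|y}\|\widehat P_{\delta|y})\le\frac12\sum_{i=n}^{T-1}\eta s_i\,\mathbb E\Big|m^V_{s_i}(z_i')+e_i'+\frac{a_n}{s_T-s_n}\Big|^2,$$

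where $e_i'$ is the estimation error at $z_i'$.

By (8) and Lemma 3, the right side is $\lesssim\sigma^2(A_n+k)+\mathcal E+A_n$. Applying (13) completes the proof. ∎

## C Remaining Proofs in Section 3

### C.1 Proof of Proposition 1

Consider one copy. Put $e=(\cos\theta,\sin\theta)$ and $\beta=\cos^2\theta$. Then $m_s(z)=e\langle e,z\rangle/(1+s)$.

The error $r_s=\langle e,z_s\rangle/(1+s)-\zeta$ satisfies

$$dr_s=\frac{-\beta r_s\,ds+\langle e,dW_s\rangle}{1+s}.$$

Given $y$, the variable $\langle e,z_s\rangle$ at $s=1/\delta$ is therefore Gaussian with variance $sR_\delta$, where

$$R_\delta=\frac{(1+s)^{2-2\beta}}s\int_0^s(1+t)^{2\beta-2}\,dt .$$

Under the target law, its variance is $s$. Data processing and the Gaussian KL formula give the lower bound. The asymptotics follow from $2\beta-1=\cos2\theta$.

In our coordinates, the accumulated mismatch of [1] is $\int_0^{1/\delta}\mathbb E|m_s^V(sX+W_s)-X^V|^2\,ds$. Its integrand equals $k\sin^2\theta/(1+s)$. ∎

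### C.2 Proof of Corollary 1

For $Q'$, the drift of (2) is bounded and Lipschitz. Hence (1), with exact scores, converges to (2) as $s_0,\eta\to0$. By lower semicontinuity of KL and Fatou's lemma, Theorem 1 holds for (2) with $\mathcal E=0$.

Write $X=X'+\nu$, where $X'\sim Q'$ and $\nu\sim\mathcal N(0,\delta_0I_d)$. Run (2) for $Q_0$ with $y=X^U$, and set

$$s'=\frac s{1+\delta_0s},\qquad z'=\frac z{1+\delta_0s}.$$

The two denoisers are related by $m_s(z)=(m'_{s'}(z')+\delta_0z)/(1+\delta_0s)$. It follows that

$$dz'^V=m'^V_{s'}(z')\,ds'+\frac{dW^V_s}{1+\delta_0s},\qquad z'^U=s'X'^U+\frac{s\nu^U+W_s^U}{1+\delta_0s}.$$

Computing covariances shows that the two noise terms are independent Brownian motions in the time $s'$. They are also independent of $X'$. Thus $z'$ solves (2) for $Q'$ with measurement $y'=X'^U$.

Now $z/s=z'/s'$, and $s'\to1/\delta_0$ as $s\to\infty$. The output therefore has law $\bar P=\mathbb E_{y'}\widehat P'_{\delta_0|y'}$, and its observed part is $y$.

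Since $Q_0=\mathbb E_{y'}Q'_{\delta_0|y'}$, the chain rule and convexity give

$$\mathbb E_y\mathrm{KL}(Q_{0|y}\|\widehat P_{0|y})=\mathrm{KL}(Q_0\|\bar P)\le\mathbb E_{y'}\mathrm{KL}(Q'_{\delta_0|y'}\|\widehat P'_{\delta_0|y'}).$$

Theorem 1 bounds the right side. ∎

### C.3 Proof of Theorem 2

Translate so that $y=0$, and write $\bar z_s=z_s/s=(\bar u_s,\bar v_s)$. Almost surely, $\bar z_s$ is bounded on $[1,\infty)$ and $|\bar u_s|=O(s^{-1/3})$. Define

$$D_s=\tfrac12|\bar v_s|^2-\frac{\Psi_s(z_s)}s,\qquad\phi_s=\int|x^V-\bar v_s|^2\,\mu_{s,z_s}(dx).$$

By the Laplace principle,

$$\tfrac12|\bar z|^2-\frac{\Psi_s(s\bar z)}s=-\frac1s\log\int e^{-s|x-\bar z|^2/2}Q_0(dx)\longrightarrow\tfrac12\operatorname{dist}(\bar z,S)^2.\tag{14}$$

The convergence is locally uniform, because these functions are locally equi-Lipschitz. In particular, $D_s$ is almost surely bounded.

By (7),

$$dD_s=\frac1s\Big[\langle\bar v,m^V-\bar v\rangle+\frac\Psi s-\frac{|m^V|^2-|m^U|^2}2\Big]ds+\frac{d-p}{2s^2}\,ds+dM_s .$$

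The local martingale $M$ has integrand of order $1/s$, so it converges. By (6), the bracket is at most

$$-|m^V-\bar v|^2-\tfrac12(\varrho-|m|^2)+\langle\bar u,m^U\rangle\le-\tfrac12\phi_s+\langle\bar u,m^U\rangle .$$

The last term is integrable against $ds/s$. Hence $\int_1^\infty\phi_s\,ds/s<\infty$ almost surely.

Suppose that $\bar v_{s_n}\to v$ with $s_n\to\infty$. By this integrability, there are times $t_n$ with $t_n/s_n\to1$ and $\phi_{t_n}\to0$. Since $m^V$ is bounded and $W_s/s\to0$, we also have $\bar v_{t_n}\to v$.

Let $\mu$ be a weak limit point of $\mu_{t_n,z_{t_n}}$. Then $x^V=v$ holds $\mu$-almost surely. Moreover, (6) and (14) give

$$\int|x-(0,v)|^2\,\mu(dx)\le\operatorname{dist}((0,v),S)^2 .$$

Thus $\mu$ is supported on nearest points, which proves the first claim.

Such a nearest point $(u,v)$ satisfies $|u-y|\le\operatorname{dist}(v,S_y)$. Under (4), this forces $u=y$. Every limit point therefore lies in $S_y$. ∎

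## D Proofs in Section 4

### D.1 Proof of Theorem 3

Distinct lattice points are at distance at least one, so Assumption 1 holds with constant $L$.

**The influence of the observed coordinates.** Fix any value of $z^U$. For each $i$, let $\kappa_i$ be the mean of $(-1)^j$ under the weights

$$\omega(j)=\exp\big(z^U_ij-(1+s)j^2/2\big),\qquad j\in\mathbb Z.$$

By the AM–GM inequality,

$$\omega(j-1)+\omega(j+1)\ge2e^{-(1+s)/2}\,\omega(j).$$

Summing over even $j$, and then over odd $j$, shows that each parity class has at least $e^{-(1+s)/2}$ times the weight of the other. Hence $|\kappa_i|\le\tanh\frac{1+s}4$.

Define $h$ by $\tanh h=\prod_i\kappa_i$. Since $V^2$ is constant,

$$m_s^V(z)=\tfrac L2\tanh\big(\tfrac L2z^V+h\big).$$

Whatever the value of $z^U$, we have

$$|h|\le\frac{1+s}4,\qquad|\tanh h|\le\exp\big(-p\,e^{-(1+s)/2}\big).\tag{15}$$

For any rectified sampler, $\xi_s=\frac L2z_s^V$ thus solves

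$$d\xi_s=\tfrac{L^2}4\tanh(\xi_s+h_s)\,ds+\tfrac L2\,dW^V_s .$$

**Before time $s_1=\log p$.** Let $\xi^0$ solve the same equation with $h=0$ and the same noise. This is the unconditional sampler for a fair sign. It therefore has the law of $\pm\frac{L^2}4s+\frac L2B_s$, with a fair sign independent of the Brownian motion $B$.

For large $p$, (15) and Grönwall's inequality give

$$|\xi_{s_1}-\xi^0_{s_1}|\le2p^{L^2/4}e^{-\sqrt{p/e}}\le1.$$

Put $c=(L^2-1)/16$, so that $\frac{L^2}4=\frac14+4c$. By Gaussian tail bounds, the following two events hold together with probability at least $\frac12-p^{-c_L}$:

$$\xi_{s_1}\ge(\tfrac14+3c)s_1,\qquad\tfrac L2(W^V_s-W^V_{s_1})\ge-cs\quad\text{for all }s\ge s_1 .$$

**After time $s_1$.** Work on these two events. As long as $\xi_s\ge(\frac14+c)s$, (15) gives $\xi_s+h_s\ge cs-\frac14$. For large $p$, the drift is then at least $\frac14+3c$, and so $\xi_s\ge(\frac14+2c)s$.

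By continuity, this bound persists for all $s\ge s_1$. Hence $m^V_s(z_s)\to L/2$, and $z_s^V/s\to L/2$. The other sign is symmetric. ∎

### D.2 Proof of Proposition 2

Put $\ell_s=Lz_s^V-(1+L^2)s/2$. Under $\mu_{s,z_s}$, the log-odds of the hidden value $L$ are $\ell_s+\log\cosh z_s^U\ge\ell_s$.

Thus $\ell$ has diffusion term $L\,dW^V$ and drift at least $b(\ell_s)$, where

$$b(\ell)=\frac{L^2e^\ell}{1+e^\ell}-\frac{1+L^2}2 .$$

By comparison, $\ell\ge\ell^0$, where $d\ell^0=b(\ell^0)\,ds+L\,dW^V$ and $\ell^0_0=0$.

In the variable $q=e^\ell/(1+e^\ell)$, the scale measure of $\ell^0$ is

$$e^{(1+L^{-2})\ell}(1+e^\ell)^{-2}\,d\ell=\Big(\frac q{1-q}\Big)^{1/L^2}dq .$$

This measure is finite because $L>1$. Hence $\ell^0_s\to+\infty$ with probability $q_L$, and on that event $z_s^V/s\to L$.

For the product prior, these events depend on separate hidden Brownian motions, so they are independent. Suppose that $y$ has $n_0$ zero coordinates. Consider the event that all the corresponding hidden outputs lie in $(-L/2,L/2)$.

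Under $Q_{\delta|y}$, its probability tends to one. Under $\widehat P_{\delta|y}$, its limiting probability is at most $(1-q_L)^{n_0}$. Data processing and $\mathbb En_0=d/4$ complete the proof. ∎

### D.3 Proof of Theorem 4

Translate so that $x_*=0$. Then $\Psi\ge\log\pi$, and $m$ lies in the span of $S-S$.

For $c>0$, the process $Y_s=e^{-c\Psi_s(z_s)}$ is bounded and starts at one. By (7),

$$dY_s=\tfrac c2Y_s\big((c-1)|m|^2+2|m^U|^2\big)ds-cY_s\langle m,dW_s\rangle .$$

Let $\mathcal R$ be the event $\{z_s/s\to0\}$. Since $S$ is finite, $Y_s\to\pi^{-c}$ on $\mathcal R$.

If $\beta_+<\frac12$, take $c=1-2\beta_+$. Then $Y$ is a supermartingale, so $\pi^{-c}\,\mathbb P(\mathcal R)\le1$. Otherwise the upper bound is trivial.

For the lower bound, take any $c>(1-2\beta_-)_+$. Then $Y$ is a bounded submartingale, so it converges and has finite quadratic variation.

On $\{Y_\infty>0\}$, this implies $\int_0^\infty|m|^2ds<\infty$. Hence $|z_s-W_s|=O(\sqrt s)$, and $\mathcal R$ occurs. We conclude that $Y_\infty=\pi^{-c}\mathbf 1_{\mathcal R}$, which gives $\mathbb P(\mathcal R)\ge\pi^c$. Finally, let $c$ decrease to $(1-2\beta_-)_+$. ∎

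### D.4 Proof of Corollary 2

We use Gordon's theorem [18], combined with Gaussian concentration. For a closed subset $\mathcal C$ of the unit sphere with Gaussian width $w(\mathcal C)$, it states that

$$\mathbb P\Big(\min_{x\in\mathcal C}|Hx|\ge\sqrt{p-1}-w(\mathcal C)-t\Big)\ge1-e^{-t^2/2}.$$

Let $\mathcal C$ be symmetric with $w(\mathcal C)=o(\sqrt d)$, and fix $0<b<\sqrt\beta$. The set of unit vectors within angle $\arcsin b$ of $\mathcal C$ has width at most $w(\mathcal C)+b\sqrt d$.

With probability tending to one, $\ker H$ misses this set. This means that $|e^U|>b$ for all $e\in\mathcal C$.

The row space of $H$ is distributed as the kernel of a $(d-p)\times d$ Gaussian matrix, so the same argument bounds $|e^V|$ from below. Together, the two bounds give

$$\sup_{e\in\mathcal C}\big||e^U|^2-\beta\big|\to0\quad\text{in probability}.$$

For (a), take $\mathcal C$ to be the closure of the set of unit chords. For (b), take the unit sphere of the span of $S-S$, whose width is at most $\sqrt N$, and apply Theorem 4. ∎
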